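\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\PAL}{PAL}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\PE}{PE}
\DeclareMathOperator{\MLP}{MLP}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relay}[2]{\hat{\gamma}_{#1,#2}}

\title{Turing Completeness of Preisach Attention: A Proof by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
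\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{Frydrych2026a}: one Preisach attention layer with four heads and one MLP simulates a two-stack pushdown automaton step by step, using $O(\log(n|\Gamma|))$ bits of precision on inputs of length $n$, where $\Gamma$ is the stack alphabet. The idea is to store the \emph{differences} of consecutive stack symbols. A head adds up what is stored, so its output telescopes to the top symbol and nothing has to be decoded. A second head gives the address of the next write in the same way. Each transition takes one token, and the proof accounts for layer normalisation, position encoding and rounding.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Recurrent networks \citep{Siegelmann1995} and hard-attention transformers \citep{Perez2021} can simulate Turing machines. \citet{Frydrych2026a} proposed the Preisach Attention Layer (PAL), whose heads are weighted sums of hysteretic relays, and stated a corresponding theorem for a single layer with four heads and logarithmic precision (Theorem~4.6 there).

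Relays remember nested reversals of their input, so they are a natural place to keep a stack. The difficulty lies in reading it. A head reveals only one weighted sum of its relays, and the entries below the top contribute to that sum.

\paragraph{This paper.}
We make those contributions cancel. The stack $a_1\cdots a_d$ is written as pulses of alternating sign and decreasing size, and the $j$-th pulse adds $a_j-a_{j-1}$ to the output, where $a_0=0$. The head therefore returns
\[
  (a_1-a_0)+(a_2-a_1)+\dots+(a_d-a_{d-1})=a_d .
\]

\paragraph{Main contributions.}
\begin{enumerate}
  \item One lemma, proved directly from the definition of a relay, provides push, pop and top (Lemma~\ref{lem:stack}). It replaces the extremum-stack algorithm, the Cantor-depth code and the bitwise decoder of the original argument.
  \item With two explicit formulas for the MLP and the normalisation, this gives the theorem with the stated depth, head count and precision (Theorem~\ref{thm:tc}). The proof uses no outside result.
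\end{enumerate}
As in the original construction, whose signal range is proportional to $n$, the network is chosen for the input length $n$. Its threshold grid grows with $n$, while its dimension and MLP width do not. With a single grid for all $n$ the statement would be false (Proposition~\ref{prop:grid}).

Sections~\ref{sec:background} and~\ref{sec:pal} fix the definitions, Section~\ref{sec:tc} contains the proof, and Sections~\ref{sec:related} and~\ref{sec:conclusion} give credit and conclude.

\section{Background}
\label{sec:background}

\subsection{Hysteresis Relays}

\begin{definition}[Relay]
For $\alpha\ge\beta$, the relay $\relay{\alpha}{\beta}$ is a bit driven by a real sequence $u_0,u_1,\dots$. At time $t$ it becomes $1$ if $u_t\ge\alpha$. Otherwise it becomes $0$ if $u_t\le\beta$, and keeps its value if $u_t>\beta$. We write $\relay{\alpha}{\beta}[u](t)$ for the result.
\end{definition}

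\subsection{Two-Stack Automata}

\begin{definition}[2-PDA]
A two-stack pushdown automaton $M=(Q,\Sigma,\Gamma,\delta,q_0,Z_0,F)$ has a transition function
$\delta\colon Q\times\Sigma\times\Gamma\times\Gamma\to Q\times\Gamma^*\times\Gamma^*$.
It starts in state $q_0$ with $Z_0$ on each stack. A step reads one input letter, changes the state, and replaces the top symbol of each stack by a word. A configuration with an empty stack no longer changes. A configuration is \emph{accepting} if its state is in $F$ and both stacks equal $Z_0$.
\end{definition}

Thus an input of length $n$ drives $n$ steps, as in \citet{Frydrych2026a}. Longer computations are obtained by padding the input with blanks.

\section{Preisach Attention Layer}
\label{sec:pal}

We recall the architecture of \citet{Frydrych2026a} in the case of one layer.

\begin{definition}[Single-layer PAL-Transformer]
A \emph{head} on a grid of size $L$ and spacing $\Delta$ has real weights $\mu_{ij}$ and outputs
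\[
  \PAL_\mu(u_{0:t})=\sum_{1\le j\le i\le L}\mu_{ij}\,\relay{i\Delta}{j\Delta}[u](t).
\]
A layer with $H$ heads maps token vectors $x_t$ to outputs $z_t$ by
\begin{align*}
  \tilde x_t&=x_t+\PE(t),\\
  z'_t&=\LN_1\Bigl(\tilde x_t+\sum_{h=1}^H W_O^{(h)}\PAL_{\mu^{(h)}}\bigl(W_I^{(h)}\tilde x_{0:t}\bigr)\Bigr),\\
  z_t&=\LN_2\bigl(z'_t+\MLP(z'_t)\bigr).
\end{align*}
Here $W_I^{(h)}$ is a row vector, $W_O^{(h)}$ is a column vector, $\PE(t)$ consists of sine--cosine pairs, and $\MLP$ is a ReLU network with one hidden layer. We give the layer normalisations scalar gain and no bias. Each then subtracts the mean of the coordinates and rescales to a Euclidean length of our choice.
\end{definition}

The proof also applies unchanged if $\PE$ is withheld from the heads, as in Remark~4.10 of that paper.

\begin{definition}[Autoregressive simulation]
The token $x_t$ is an affine embedding of four scalar \emph{channels}. Channels 1--3 have fixed values at $t=0$, and afterwards are the first three coordinates of $z_{t-1}$. Channel~4 carries the input word $c_1\cdots c_n$: it holds $c_{t+1}$ at time $t<n$, and an arbitrary letter at time $n$.

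The network \emph{simulates $M$ step by step} if, for every such word and $0\le t\le n$, a fixed map recovers the configuration of $M$ after $t$ steps from channel~1 and the relays at time $t$, and the fourth coordinate of $z_t$ rounds to $1$ if this configuration is accepting and to $0$ if not.
\end{definition}

\section{Turing Completeness}
\label{sec:tc}

\subsection{Encoding a Stack by Differences}

We store stacks of height at most $n$ over $\{1,\dots,k\}$. Put $R=(3n+1)k$. For $1\le i\le R$, let \emph{relay $i$} be $\relay{R+i}{R+1-i}$. These relays lie on the grid with $L=2R$ and $\Delta=1$; all others get weight zero. For an integer $\pi$ with $|\pi|\le R$, a \emph{pulse $\pi$} is any input value at distance less than $\frac12$ from $R+\frac12+\pi$. By the definition of a relay,
\begin{quote}
a pulse $\pi$ sets relays $1,\dots,|\pi|$ to $1$ if $\pi>0$ and to $0$ if $\pi<0$, and changes nothing else.
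\end{quote}

\begin{definition}[Difference code]
The \emph{address} for height $d$ is $p_d=(-1)^d\,3k(n-d)$. The \emph{code} of the stack $a_1\cdots a_d$, with top $a_d$, is the state of the $R$ relays after the pulses
\[
  \pi_0=-R,\qquad \pi_j=p_{j-1}+a_j-a_{j-1}\quad(1\le j\le d).
\]
Here $a_0=0$, which also serves as the top of the empty stack.
\end{definition}

\begin{lemma}[Stack operations]
\label{lem:stack}
\leavevmode
\begin{enumerate}
  \item Applied to the code of $a_1\cdots a_d$, the pulse $0$ changes nothing, the pulse $p_d+b-a_d$ pushes $b$ (if $d<n$), and the pulse $p_d+(-1)^d4k$ pops (if $d>0$).
  \item There are two heads, with integer weights of size $O(R)$, whose outputs on the code of any stack $a_1\cdots a_d$ are $a_d$ and $p_d-p_0$.
\end{enumerate}
In particular, by reading and popping repeatedly, the code determines the stack.
\end{lemma}

\begin{proof}
For $j\ge1$ the size $|\pi_j|$ is within $k$ of $3k(n-j+1)$. So $\pi_0,\pi_1,\dots,\pi_d$ alternate in sign and do not increase in size. Hence each $\pi_j$ with $j\ge1$ flips exactly the relays $1,\dots,|\pi_j|$.

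(1) The first two claims hold by definition. The pop pulse has the sign of $\pi_{d-1}$, and its size $3k(n-d+1)+k$ lies between $|\pi_d|$ and $|\pi_{d-1}|$. It therefore writes only values that $\pi_{d-1}$ had written, and it overwrites every relay flipped by $\pi_d$. This restores the code of $a_1\cdots a_{d-1}$.

(2) For an odd function $f\colon\Z\to\Z$, give relay $i$ the weight $f(i)-f(i-1)$. The output is $0$ after $\pi_0$, and $\pi_j$ changes it by $\sign(\pi_j)f(|\pi_j|)=f(\pi_j)$. So the output on the code is $f(\pi_1)+\dots+f(\pi_d)$. The integers $p_{j-1}+g$, for $1\le j\le n$ and $|g|\le k$, have distinct non-zero absolute values. We may therefore prescribe
\[
  f(p_{j-1}+g)=g\quad\text{for the first head},\qquad
  f(p_{j-1}+g)=p_j-p_{j-1}\quad\text{for the second},
\]
extend by oddness, and put $f=0$ elsewhere. The two sums telescope to $a_d$ and $p_d-p_0$.
\end{proof}

For example, let $k=2$ and $n=3$. The stack $2,1,2$ is written by the pulses $-20,20,-13,7$, and the first head outputs $2-1+1=2$. The pulse $-8$ undoes the last of them, and the output returns to $1$.

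\subsection{Main Theorem}

The next two lemmas do not involve hysteresis. The first lets the MLP choose among affine maps, and the second makes normalisation and position encoding negligible.

\begin{lemma}[Table lookup]
\label{lem:table}
Let $e\colon\R^8\to\R$ and $A_0,\dots,A_{m-1}\colon\R^8\to\R^4$ be affine, and let $V>0$. Put $\theta_i=8V(e-i+\frac12)$ and, coordinate by coordinate,
\[
  G=A_0+\sum_{i=1}^{m-1}\bigl[\ReLU(\theta_i+A_i-A_{i-1})-\ReLU(\theta_i)\bigr].
\]
If $|e(v)-j|\le\frac14$ for some $j\in\{0,\dots,m-1\}$, and $\|A_i(v)\|_\infty\le V$ for all $i$, then $G(v)=A_j(v)$.
\end{lemma}

\begin{proof}
For $i\le j$ we have $\theta_i\ge2V$, and the bracket equals $A_i-A_{i-1}$. For $i>j$ we have $\theta_i\le-2V$, and it vanishes.
\end{proof}

\begin{lemma}[Normalisation]
\label{lem:norm}
For $B\ge2$ and $v\in\R^8$ let $E(v)=B\,(v,-v,B,-B)\in\R^{18}$, and let $Dz=(z_1,\dots,z_8)/B$. Let $N$ be layer normalisation to length $\sqrt2B^2$. If $\|\xi\|\le3$, then
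\[
  \|DN(E(v)+\xi)-v\|\le(\|v\|^2+6)/B .
\]
\end{lemma}

\begin{proof}
Subtracting the mean is an orthogonal projection that fixes $E(v)$, so it gives $E(v)+\xi'$ with $\|\xi'\|\le3$. Since $\sqrt2B^2\le\|E(v)\|\le\sqrt2B^2+\|v\|^2$, rescaling moves this vector by at most $\|v\|^2+3$. Now apply $D$, which has norm $1/B$ and sends $E(v)$ to $v$.
\end{proof}

\begin{theorem}[Simulation of two-stack automata]
\label{thm:tc}
Let $M$ be a 2-PDA with stack alphabet $\Gamma$, and let $n\ge1$. Some single-layer PAL-Transformer $\T_n$ with four heads and one MLP simulates $M$ step by step on all inputs of length $n$, using $O(\log(n|\Gamma|))$ bits of precision. Its dimension is $18$, and its MLP width does not depend on $n$.
\end{theorem}

\begin{proof}
We first arrange that a step pushes or pops at most one symbol on each stack. Let $\ell\ge1$ bound the lengths of the words written by $\delta$. Call the non-empty words of length at most $\ell$ over $\Gamma$ \emph{blocks}, and number them $1,\dots,k$. Keep each stack as a sequence of blocks, with the top block held in the finite control. A step shortens the held block to a word $w$ and writes a word $w'$ above it. If both are non-empty, push $w$ and hold $w'$. If just one is non-empty, hold it. If both are empty, pop a block and hold it (or hold nothing, if none is left). The two stacks of unheld blocks start empty and have height at most $t$ after $t$ steps. Let the control also record the parities of these heights. Number its states $0,\dots,r-1$ and the input letters $0,\dots,|\Sigma|-1$.

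\paragraph{Channels and heads.}
Channel~1 carries the control state $q$, and channel~4 the letter $c$. Channels~2 and~3 carry the pulses for the two stacks, with ideal value $R+\frac12+\pi$ for the pulse $\pi$. At $t=0$ they carry the pulse $-R$, which writes the empty stack, and $q$ is the initial state. Attach the two heads of Lemma~\ref{lem:stack} to each of channels~2 and~3. For stack $s$, of height $d_s$, they return its top $y_s$ and the number $h_s=p_{d_s}-p_0$. Collect the channels and head outputs in
\[
  v=(q,u^{(2)},u^{(3)},c,\;y_1,y_2,h_1,h_2).
\]

\paragraph{Simulation step.}
The linear form
\[
  e(v)=q+r\bigl(c+|\Sigma|(y_1+(k+1)y_2)\bigr)
\]
numbers the tuples $(q,c,y_1,y_2)$ by $0,\dots,m-1$, where $m=r|\Sigma|(k+1)^2$. The tuple determines the next state, both stack operations, both parities, and whether the present configuration is accepting. By Lemma~\ref{lem:stack}, the next pulse for stack $s$ should be
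\[
  0\ \ \text{(stay)},\qquad
  h_s+p_0+b-y_s\ \ \text{(push $b$)},\qquad
  h_s+p_0+(-1)^{d_s}4k\ \ \text{(pop)}.
\]
So when $e(v)=j$, the next values of channels 1--3 and the acceptance bit form a vector $A_j(v)$ in which each coordinate is a constant, or some $h_s$ plus a constant. Put $V=4(R+m)$. Since $|p_d|\le R-1$ and $4k\le R$, all coordinates of $v$ and of every $A_i(v)$ have size at most $V$, even if the coordinates of $v$ are each in error by up to $1$. The map $G$ of Lemma~\ref{lem:table} therefore performs one step.

\paragraph{The layer.}
Put $\eps=1/(64m)$ and $B=9V^2/\eps$, so that the error in Lemma~\ref{lem:norm} is at most $\eps$ whenever $\|v\|_\infty\le V$. Embed the channel vector $u\in\R^4$ as $E(u,0)$. Each head reads its channel through the corresponding row of $D$, and writes to its coordinate of $v$ through the linear part of $E$. The argument of $\LN_1$ is then $E(v)+\PE(t)$, and $\|\PE(t)\|=3$. Take
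\[
  \LN_1=N,\qquad \MLP(z)=E\bigl(G(Dz),0\bigr)-z,\qquad \LN_2=N/B .
\]
Because $x=\ReLU(x)-\ReLU(-x)$, this MLP needs one hidden layer, of width $O(m)$. The first eight coordinates of $z_t$ are $DN\bigl(E(G(Dz'_t),0)\bigr)$.

\paragraph{Correctness.}
Suppose that up to time $t$ every channel has been within $3\eps$ of its ideal value, as is true for $t=0$. The inputs of the heads are then in error by at most $3\eps+1/B<\frac14$, so they are the intended pulses. By Lemma~\ref{lem:stack}, the relays hold the codes of the stacks after $t$ steps, and the head outputs are exact. By Lemma~\ref{lem:norm}, $Dz'_t$ gives the channels to within $4\eps$ and the head outputs to within $\eps$. The form $e$ has four coefficients, each at most $m$, so its error is at most $16m\eps=\frac14$. Thus $G$ selects the correct $A_j$. As $A_j$ uses only $h_1$ and $h_2$, each of its coordinates is correct to within $\eps$. The second normalisation adds at most $\eps$, and so does rounding (see below). The acceptance bit and the next channels are therefore within $3\eps$ of their ideal values, which completes the induction.

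\paragraph{Precision.}
All weights and intermediate values are bounded by a polynomial in $V$, and the standard deviations in the normalisations exceed $1$. The heads make comparisons with a margin of $\frac14$ and add integers, so they remain exact. The rest of a step consists of a fixed number of stages, each of which magnifies errors in its arguments and weights by at most a polynomial in $V$. Hence $O(\log V)$ bits keep the rounding error of a step below $\eps$. Finally, $k\le\ell|\Gamma|^\ell$ and $r\le4|Q|(k+1)^2$. So $\log V=O(\log(n|\Gamma|))$, with a constant depending only on $|Q|$, $|\Sigma|$ and $\ell$.
\end{proof}

Errors do not accumulate in this proof, and $n$ enters only as a bound on the heights. Given further letters, $\T_n$ goes on simulating $M$ for as long as both heights remain at most $n$.

\begin{corollary}[Turing completeness]
For every Turing machine there is a computable sequence $(\T_n)$ of networks as in Theorem~\ref{thm:tc} with the following property. If the machine accepts $w$, then $\T_n$ accepts $w$ padded with blanks to length $n$, for all large $n$. Otherwise no $\T_n$ does.
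\end{corollary}

\begin{proof}
Use the usual 2-PDA that keeps the two halves of the tape on its stacks \citep{Hopcroft1979}. It loads $w$, runs the machine while reading blanks, and on acceptance clears its stacks down to $Z_0$ and remains in a final state. The construction of $\T_n$ above is explicit.
\end{proof}

The next two statements explain the dependence on $n$. They are not needed for the theorem.

\begin{proposition}[The grid must grow]
\label{prop:grid}
For some 2-PDA, any simulation on inputs of odd length $n$ with $O(\log n)$ bits of precision needs $\Omega(n)$ relays. In particular, no single network works for all $n$ at this precision.
\end{proposition}

\begin{proof}
Take an automaton for $\{w\#w^{\mathrm{rev}}:w\in\{0,1\}^*\}$, and let $n=2j+1$. Suppose there are $\rho$ relays and the channels have $b$ bits. Once a prefix $w\in\{0,1\}^j$ has been read, it affects later outputs only through the relays and three channels. If $\rho+3b<j$, two prefixes $w\ne w'$ leave these in the same state. The network then gives the same answer on $w\#w^{\mathrm{rev}}$ and $w'\#w^{\mathrm{rev}}$, and one answer is wrong.
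\end{proof}

\begin{remark}[One network with exact arithmetic]
\label{rem:exact}
If arithmetic is exact and $\LN$ and $\PE$ are omitted, one finite network does serve for all $n$. Following \citet{Siegelmann1995}, keep a whole stack in the value $s$ of its channel. Start at $s=\frac12$, push $b$ by $s\mapsto b+s/(k+1)$, and pop the top $a$ by $s\mapsto(k+1)(s-a)$. Then $a<s<a+1$ always holds, so the head $\sum_{i=1}^k\relay{i}{i}$ returns $a$. The updates are affine and bounded on $0<s<k+1$, so Lemma~\ref{lem:table} selects them exactly, with $V$ independent of $n$.
\end{remark}

\section{Related Work}
\label{sec:related}

\paragraph{Preisach attention.}
The architecture, the theorem, and the plan of simulating two stacks with four channels and a transition table are due to \citet{Frydrych2026a}. That paper contains the only earlier argument we know. It uses six lemmas, appeals to universal approximation and to a lemma of \citet{Perez2021}, and does not analyse normalisation. Two of its steps also need repair. Consecutive pushes in its Lemma~4.3 produce a decreasing signal, whose intermediate values the relays do not retain. The decoder in its Lemma~4.5 uses a number of heads that grows with the depth bound. Lemma~\ref{lem:stack} above replaces both steps. In line with Proposition~\ref{prop:grid}, \citet{Frydrych2026b} observes that a fixed grid can hold only boundedly many extrema.

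\paragraph{Storage in hysteretic systems.}
The relay model goes back to \citet{Preisach1935}. Our pop is an instance of return-point memory, and the sum $\sum_jf(\pi_j)$ is a special case of the classical Everett formula for the Preisach output \citep[see][]{Mayergoyz1991}. \citet{Perkovic1997} proposed storing information by return-point memory. The closest precedent for our code is \citet{Mayergoyz2019}. They write partial sums of the data into symmetric relays, as alternating extrema of decreasing size, and read them back by sweeping the input. What we add is a choice of stored values and weights for which the top symbol and the next address are the outputs themselves, so that no sweep is needed.

\paragraph{Constructions for transformers.}
Lemma~\ref{lem:norm} combines two known devices: pairing each coordinate with its negative \citep{Chiang2022}, and adding large constant coordinates to make normalisation nearly linear \citep{Akyurek2023}. Gating ReLUs by a large constant and grouping stack symbols into blocks are standard.

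\section{Conclusion}
\label{sec:conclusion}

When a stack is stored by differences, a Preisach head returns its top symbol directly. Two heads per stack and a finite table then simulate any two-stack automaton in one layer, with one token per step and logarithmic precision. The $O(n)$ relays of non-zero weight are optimal in order by Proposition~\ref{prop:grid}.

\paragraph{Open questions.}
\begin{enumerate}
  \item Can one scalar head suffice at logarithmic precision if a transition may take many tokens?
  \item Does Remark~\ref{rem:exact} extend to a layer with normalisation and with sinusoidal position encoding in every coordinate?
\end{enumerate}

\begin{thebibliography}{11}

\bibitem[Aky\"urek et~al.(2023)]{Akyurek2023}
E.~Aky\"urek, D.~Schuurmans, J.~Andreas, T.~Ma and D.~Zhou.
What learning algorithm is in-context learning? Investigations with linear models.
In \emph{International Conference on Learning Representations}, 2023.

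\bibitem[Chiang and Cholak(2022)]{Chiang2022}
D.~Chiang and P.~Cholak.
Overcoming a theoretical limitation of self-attention.
In \emph{Proceedings of the 60th Annual Meeting of the Association for Computational Linguistics}, 2022.

\bibitem[Frydrych(2026a)]{Frydrych2026a}
P.~Frydrych.
Preisach attention: A hysteretic model of sequential memory.
arXiv:2605.23603, 2026.

\bibitem[Frydrych(2026b)]{Frydrych2026b}
P.~Frydrych.
The extremum stack as optimal memory for rate-independent sequence models: Information-theoretic foundations and online complexity.
arXiv:2606.05245, 2026.

\bibitem[Hopcroft and Ullman(1979)]{Hopcroft1979}
J.~E. Hopcroft and J.~D. Ullman.
\emph{Introduction to Automata Theory, Languages, and Computation}.
Addison-Wesley, 1979.

\bibitem[Mayergoyz(1991)]{Mayergoyz1991}
I.~D. Mayergoyz.
\emph{Mathematical Models of Hysteresis}.
Springer, 1991.

\bibitem[Mayergoyz and Korman(2019)]{Mayergoyz2019}
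I.~D. Mayergoyz and C.~E. Korman.
Preisach based storage devices and global optimizers.
arXiv:1909.13148, 2019.

\bibitem[P\'erez et~al.(2021)]{Perez2021}
J.~P\'erez, P.~Barcel\'o and J.~Marinkovi\'c.
Attention is Turing complete.
\emph{Journal of Machine Learning Research}, 22(75):1--35, 2021.

\bibitem[Perkovi\'c and Sethna(1997)]{Perkovic1997}
O.~Perkovi\'c and J.~P. Sethna.
Improved magnetic information storage using return-point memory.
\emph{Journal of Applied Physics}, 81, 1997. arXiv:cond-mat/9610036.

\bibitem[Preisach(1935)]{Preisach1935}
F.~Preisach.
\"Uber die magnetische Nachwirkung.
\emph{Zeitschrift f\"ur Physik}, 94:277--302, 1935.

\bibitem[Siegelmann and Sontag(1995)]{Siegelmann1995}
H.~T. Siegelmann and E.~D. Sontag.
On the computational power of neural nets.
\emph{Journal of Computer and System Sciences}, 50(1):132--150, 1995.

\end{thebibliography}

\end{document}
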